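# Minimax Error Exponents for Simulation with Random Running Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a mean $\alpha$ must be estimated within $c$ units of computer time, using independent and identically distributed replications whose running times may depend arbitrarily on their outputs. We find the best exponential rate at which the worst-case probability of an error of size $\epsilon$ can decay, over all algorithms that adaptively start, pause, resume and abandon replications. The result holds whenever the prior knowledge consists of convex constraints that limit the absolute error and the running time of a replication and satisfy compactness and integrability conditions. Independent random cutoffs approach the optimal rate. If it is known only that the variance is at most $\sigma^2$ and the mean running time is at most $m$, the rate is
$$I(\epsilon)=\frac1m\Big(1-\frac{\sigma}{\sqrt{\sigma^2+\epsilon^2}}\Big),$$
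and the minimax error probability has exact order $c^{-1/2}e^{-I(\epsilon)c}$. It is attained by restarting the simulation at $\lfloor I(\epsilon)c\rfloor$ uniformly random times. At a prescribed confidence level, the same exponent is attainable without knowing $\sigma$. When $m$ is unknown too, we lose at most a factor $e/2+o(1)$ in budget as the error probability and $\epsilon/\sigma$ tend to zero.

**Keywords:** *Simulation, Efficiency, Large Deviations, Restarts, Minimax Estimation*

## 1 Introduction

This paper asks how much computer time a simulation needs in order to make an error of a given size very unlikely. Let $X$ be the output of one replication, let $\tau$ be its running time, and let $\alpha=EX$. The classical measure of cost is the product $E\tau\cdot\operatorname{Var}X$ of Hammersley and Handscomb (1964), which Glynn and Whitt (1992) justified through a central limit theorem.

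Glynn and Juneja (2013) proposed a different measure. They fixed the tolerance $\epsilon$ and computed the exponential decay rate of the error probability for the average of the replications finished by time $c$. Their rate requires exponential moments, depends on the entire joint law of $(X,\tau)$, and describes a single algorithm. They left open how to make such a criterion tractable and how to design algorithms for it.

We answer both questions in the minimax sense, for independent and identically distributed (iid) replications. We optimize the allocation of computer time as well as the estimator. This is essential: when only $E\tau$ is bounded, an algorithm that never interrupts a replication has worst-case error probability at least of order $1/c$.

Let $r(c)$ be the smallest worst-case value of $P(|\alpha(c)-\alpha|\ge\epsilon)$ over all algorithms with budget $c$ and output $\alpha(c)$. Theorem 1 identifies the limit of $c^{-1}\log r(c)$ for a general convex, compact set of constraints on $(|X-\alpha|,\tau)$. It also shows that the limit is not improved by adaptive scheduling, by resuming paused replications, or by combining several samplers. Under the constraints $\operatorname{Var}X\le\sigma^2$ and $0<E\tau\le m$, Theorem 2 gives
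$$r(c)\asymp c^{-1/2}e^{-I(\epsilon)c},\qquad I(\epsilon)=\frac1m\Big(1-\frac{\sigma}{\sqrt{\sigma^2+\epsilon^2}}\Big).\tag{1}$$
The least budget that guarantees error probability $\delta$ is therefore
$$\frac{1}{I(\epsilon)}\Big(\log\frac1\delta-\frac12\log\log\frac1\delta+O(1)\Big)\tag{2}$$
as $\delta\to0$. Moreover,
$$\frac{2m\sigma^2}{\epsilon^2}+m\ \le\ \frac1{I(\epsilon)}\ \le\ \frac{2m\sigma^2}{\epsilon^2}+\frac{3m}2.\tag{3}$$
Thus the optimal large deviations cost equals $2/\epsilon^2$ times the Hammersley–Handscomb product, up to the cost of about one replication.

Two special cases are known. The first is a fixed sample size. There Catoni (2012) obtained the sharp sub-Gaussian constant under a variance bound, and Lee and Valiant (2022) obtained it without knowing the variance. Van Parys and Zwart (2026) recently proved that, for symmetric moment classes, the optimal exponent is a Hellinger exponent attained by a monotone M-estimator. For a variance bound it equals $\frac12\log(1+\epsilon^2/\sigma^2)$ per sample. Theorem 1 recovers this exponent when $\tau$ is constant.

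The second case is a Las Vegas algorithm, where one finished run reveals the answer. Alt et al. (1996) showed that restarts, which may be randomized, achieve the optimal tail exponent $1/m$ when only the mean running time is known. This is the limit $\sigma\to0$ of (1). Luby, Sinclair and Zuckerman (1993) showed that a fixed cutoff minimizes the expected time when the running time distribution is known.

Our use of convex separation follows the tradition of Donoho and Liu (1991) and Juditsky and Nemirovski (2020). Cancellation of costly observations has also been studied by Vershinin, Asaf Cohen and Gurewitz (2025), who minimize expected cost when the costs have known laws that do not depend on the hypothesis. Here the budget is hard and the running times are unknown and related to the outputs, so every interruption censors the data in an unknown way.

Section 2 sets up the model and proves the general theorem. Section 3 proves (1). Section 4 treats unknown $\sigma$ and $m$, and Section 5 discusses consequences and limitations.

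## 2 The General Result

Let $((X_i,\tau_i):i\ge1)$ be iid with law $P$ on $\mathbb R\times[0,\infty)$. An *algorithm with budget $c$* works in steps. At each step it uses its past observations and an independent random seed to select a new or unfinished replication, together with a time slice no longer than the remaining budget. The replication runs until the slice ends or its accumulated time reaches $\tau_i$. In the second case it finishes and reveals $(X_i,\tau_i)$. Otherwise it reveals only that it has not finished. The algorithm outputs $\alpha(c)$ after a number of steps that is almost surely finite under each law being considered. Only the time given to replications is charged.

We describe prior knowledge as follows.

**A1.** $\mathcal B$ is a nonempty set of laws of pairs $(Y,\tau)$ on $[0,\infty)^2$ such that:

i.) $\mathcal B$ is convex and weakly compact;

ii.) $Y$ is uniformly integrable over $\mathcal B$;

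iii.) if the law of $(Y,\tau)$ is in $\mathcal B$ and $0\le Y'\le Y$, then the law of $(Y',\tau)$ is in $\mathcal B$.

Let $\mathcal P$ consist of the laws of $(X,\tau)$ for which $X$ is integrable and the law of $(|X-EX|,\tau)$ is in $\mathcal B$. Put
$$r(c)=\inf_{\text{algorithms}}\ \sup_{P\in\mathcal P}P(|\alpha(c)-\alpha|\ge\epsilon).$$

For example, **A1** holds for the constraints $E|X-\alpha|^p\le b_1$ and $E\tau^q\le b_2$ with $p>1$ and $q>0$. One may add any consistent family of constraints $Eg(|X-\alpha|,\tau)\le b$, where $g\ge0$ is lower semicontinuous and nondecreasing in its first argument. One may also prescribe the law of $\tau$.

For a law $P$, let $\bar P$ be the law of $(-X,\tau)$, let $\nu=\sqrt{dP\,d\bar P}$ be the geometric mean of these two measures, and let $S(t)=P(\tau>t)$. Define
$$H_P(\kappa,T)=\int_{\{t\le T\}}e^{\kappa t}\,\nu(dx,dt)+e^{\kappa T}S(T)$$
and, with $\inf\emptyset=\infty$,
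$$I^*(\epsilon)=\inf\{\kappa\ge0:\ \text{some }P\in\mathcal P\text{ with mean }-\epsilon\text{ has }H_P(\kappa,T)\ge1\text{ for all }T\ge0\}.$$

The following heuristic motivates this definition. Suppose that we abandon each replication at age $T$, give each finished replication a score $\psi(X,\tau)$, and decide the sign of $\alpha$ from the total score. If
$$E\exp\big(\kappa(\tau\wedge T)+\psi(X,\tau)1\{\tau\le T\}\big)\le1,$$
then the total score is nonnegative at time $c$ with probability at most about $e^{-\kappa c}$. For $T=\infty$ and linear $\psi$, equality here is the root condition of Glynn and Juneja (2013). The infimum of the left side over scores that are odd in $x$ is $H_P(\kappa,T)$. So $I^*(\epsilon)$ is the rate that the hardest law permits when $T$ and $\psi$ may be tailored to that law. The theorem says that one algorithm achieves this rate for all laws at once, and that no schedule does better.

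A *cutoff algorithm* is specified by a finitely supported law $\pi$ on $(0,\infty)$, a cap $n$, and a score $\psi(x,t)$ that is continuous, odd and nondecreasing in $x$. It runs at most $n$ replications, one after another, and abandons replication $i$ at age $T_i$, where the $T_i$ are iid with law $\pi$. If $N$ replications have finished or reached their cutoffs by time $c$, it returns a root $a$ of
$$\sum_{i\le N}\psi(X_i-a,\tau_i)1\{\tau_i<T_i\}=0.\tag{4}$$
A root exists between the smallest and largest scored outputs, and we take the least such root. If no output is scored, we return $0$.

**Theorem 1** *Assume **A1** and fix $\epsilon>0$.*

*(a) As $c\to\infty$, $c^{-1}\log r(c)\to-I^*(\epsilon)$. For each $0<\kappa<I^*(\epsilon)$, there are $\pi$ and $\psi$ for which the cutoff algorithm, with a cap of order $c$, has error probability $O(e^{-\kappa c})$ uniformly over $\mathcal P$.*

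*(b) Suppose that the algorithm may draw on finitely many independent samplers with the same mean $\alpha$, and that the $j$th is known to lie in a class of the above form with exponent $I_j^*(\epsilon)$. Then the optimal exponent is $\max_jI_j^*(\epsilon)$.*

**Proof.** We begin with the upper bound. Fix $0<\kappa<I^*(\epsilon)$. Let $\mathcal C$ be the set of laws of $(X,\tau)$ for which $EX\le-\epsilon$ and the law of $(|X+\epsilon|,\tau)$ is in $\mathcal B$. By **A1** i.) and ii.), $\mathcal C$ is convex and weakly compact.

Call $f$ a *test function* if
$$f(x,t)=\exp\big(\kappa(t\wedge T)+\psi(x,t)\big),$$
where $T>0$ and $\psi$ is bounded, continuous, odd in $x$, and zero for $t\ge T$. We claim that each $P\in\mathcal C$ has a test function with $\int f\,dP<1$.

Suppose first that $P$ has mean $-\epsilon$. Then $P\in\mathcal P$, so $H_P(\kappa,T)<1$ for some $T$. By right continuity, we may assume that $T$ is positive and is not an atom of $\tau$. Let $p(x,t)$ and $\bar p(x,t)=p(-x,t)$ be the densities of $P$ and $\bar P$ with respect to $P+\bar P$. On $\{t<T\}$, let $\psi_k$ be $\frac12\log(\bar p/p)$ truncated to $[-k,k]$, and set $\psi_k=0$ elsewhere. Since $e^{\psi_k}p\le\max(p,\bar p)$, dominated convergence gives
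$$\int e^{\kappa(t\wedge T)+\psi_k}\,dP\to H_P(\kappa,T)<1.$$
Fix a large $k$. Approximate $\psi_k$ in $L^1(P+\bar P)$ by continuous functions that are bounded by $k$ and supported in $\{t<T\}$, and take their odd parts. This gives the required test function.

If instead $EX<-\epsilon$, let $\chi_M$ be the projection onto $[-M,M]$. By continuity, $E\chi_M(X)=-\epsilon$ for some $M\ge\epsilon$. Also $|\chi_M(X)+\epsilon|\le|X+\epsilon|$, so the law of $(\chi_M(X),\tau)$ is in $\mathcal C$ by **A1** iii.). A test function for that law, composed with $\chi_M$, is a test function for $P$. This proves the claim.

Test functions are bounded and continuous. By compactness, finitely many of them, say $f_1,\dots,f_J$ with parameters $(T^{(j)},\psi^{(j)})$, suffice for all of $\mathcal C$. The image of $\mathcal C$ under $P\mapsto(\int f_j\,dP)_{j\le J}$ is convex, compact and disjoint from $[1,\infty)^J$. Separating these two sets gives a probability vector $(\pi_j)$ and $\eta\in(0,1)$ such that
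$$\sum_j\pi_j\int f_j\,dP\le1-\eta\qquad(P\in\mathcal C).$$

Let $T$ equal $T^{(j)}$ with probability $\pi_j$, independently of $(X,\tau)$. Let $\psi_0(x,t)$ be the $\pi$-weighted average of $\psi^{(j)}(x,t)$ over those $j$ with $T^{(j)}>t$, and zero if these have no weight. Jensen's inequality shows that $\psi=\psi_0$ satisfies
$$E\exp\big(\kappa(\tau\wedge T)+\psi(X,\tau)1\{\tau<T\}\big)\le1-\eta\quad\text{for every law in }\mathcal C.\tag{5}$$

To make the score monotone, put $\psi(x,t)=\max_{0\le y\le x}\psi_0(y,t)$ for $x\ge0$, and extend it as an odd function. Given $(X,\tau)$ with law in $\mathcal C$, let $X'$ be the least maximizer in this definition when $X\ge0$, and let $X'=X$ when $X<0$. Then
$$\psi(X,\tau)\le\psi_0(X',\tau),\qquad X'\le X,\qquad |X'+\epsilon|\le|X+\epsilon|.$$
Hence the law of $(X',\tau)$ is in $\mathcal C$, and (5) holds for $\psi$ too.

Run the cutoff algorithm with this $\pi$ and $\psi$ and with $n=\lceil\kappa c/\eta\rceil$. For $P\in\mathcal P$, the law of $(X-\alpha-\epsilon,\tau)$ is in $\mathcal C$. Put
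$$W_k=\sum_{i\le k}\psi(X_i-\alpha-\epsilon,\tau_i)1\{\tau_i<T_i\},\qquad D_k=\sum_{i\le k}\tau_i\wedge T_i .$$
By monotonicity, $\alpha(c)\ge\alpha+\epsilon$ implies $W_N\ge0$. If $N=k<n$, then $D_k>c-T_{\max}$, where $T_{\max}=\max_jT^{(j)}$. So (5) gives
$$P(W_N\ge0)\le\sum_{k<n}Ee^{W_k+\kappa(D_k-c+T_{\max})}+Ee^{W_n}\le\big(\eta^{-1}e^{\kappa T_{\max}}+1\big)e^{-\kappa c}.$$
The other tail follows by reflection.

We turn to the lower bound. Fix $\kappa>I^*(\epsilon)$. There are $\kappa_0<\kappa$ and $P\in\mathcal P$ with mean $-\epsilon$ such that $H_P(\kappa_0,T)\ge1$ for all $T$. Then $H_P(\kappa,T)\ge1$ as well, and $\bar P\in\mathcal P$ has mean $\epsilon$. We construct a sampler whose outputs have symmetric signs and which imitates both $P$ and $\bar P$ at a cost of $\kappa$ per unit time.

Put $A(T)=\int_{\{t\le T\}}e^{\kappa t}d\nu$. There is $b\in(0,\infty)$ such that
$$A(T\wedge b)+e^{\kappa T}S(T)\ge1\qquad(T\ge0).\tag{6}$$
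This is clear if $A(b)\ge1$ for some $b$. Otherwise $\int e^{\kappa_0t}d\nu<1$, because this integral either equals $A(0)$ or is strictly less than $\lim_TA(T)$. In that case $e^{\kappa_0T}S(T)$ is bounded away from zero. Hence $e^{\kappa T}S(T)\to\infty$, and any large $b$ works.

Choose $h:[0,\infty)\to[0,1]$, zero beyond $b$, so that the measure $R=h(t)e^{\kappa t}\nu$ satisfies $R(\tau\le T)=\min\{A(T\wedge b),1\}$. Make $R$ a probability law by putting the missing mass on replications that never finish. Then $R$ is symmetric in $x$. Let $\ell=\frac12\log(p/\bar p)$ where $p\bar p>0$, and $\ell=0$ elsewhere. Using (6) for the last inequality, we have, on finite times,
$$P\ge e^{\ell-\kappa t}R,\qquad \bar P\ge e^{-\ell-\kappa t}R,\qquad S(u)\ge e^{-\kappa u}R(\tau>u).\tag{7}$$

Consider any algorithm, and let $\Lambda$ be the sum of $\ell(X_i,\tau_i)$ over the finished replications. Given the seed, the likelihood of the first $k$ steps is a product. It has a factor $P(dx_i,dt_i)$ for each finished replication and a factor $S(u_i)$ for each unfinished one of age $u_i$. The $t_i$ and $u_i$ sum to at most $c$. Hence, for each event $F$ determined by these steps,
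$$P(F)\ge e^{-\kappa c}E_R[e^{\Lambda};F],\qquad \bar P(F)\ge e^{-\kappa c}E_R[e^{-\Lambda};F].$$
Adding these inequalities shows that the algorithm also stops almost surely under $R$. Letting $k\to\infty$, we obtain
$$P(\alpha(c)\ge0)+\bar P(\alpha(c)\le0)\ge e^{-\kappa c}E_Re^{-|\Lambda|}.\tag{8}$$

It remains to bound $\Lambda$. Since $(P+\bar P)/2\ge(\cosh\ell)\,\nu\ge(1+\ell^2/2)\nu$,
$$\int_{\{t\le T\}}\ell^2e^{\kappa t}d\nu\le2\big(Ee^{\kappa(\tau\wedge T)}-H_P(\kappa,T)\big)\le2(e^{\kappa T}-1).$$
It follows that, for some constant $C$ and all $T\ge0$,
$$E_R[\ell^2;\tau\le T]\le C\,E_R(\tau\wedge T).\tag{9}$$
Indeed, the left side is at most $2(e^{\kappa(T\wedge b)}-1)$. If $R(\tau>0)>0$, concavity shows that $E_R(\tau\wedge T)$ is at least a positive multiple of $T\wedge b$. If $R(\tau>0)=0$, the left side equals its value at $T=0$, which is zero.

Let $u_i^*$ be the total time that replication $i$ would receive if it never finished. This depends only on the seed and the other replications. Replication $i$ consumes time $\tau_i\wedge u_i^*$, and it finishes only if $\tau_i\le u_i^*$. By (9),
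$$E_R\sum_{i\text{ finished}}\ell(X_i,\tau_i)^2\le C\sum_iE_R(\tau_i\wedge u_i^*)\le Cc.$$
Because $\ell$ is odd in $x$ and $R$ is symmetric, $\Lambda$ evolves as a martingale over the steps of the algorithm. Thus $E_R\Lambda^2\le Cc$. Jensen's inequality and (8) now give $2r(c)\ge\exp(-\kappa c-\sqrt{Cc})$, which proves (a).

For (b), the upper bound follows by using only the best sampler. For the lower bound, take $\kappa>\max_jI_j^*(\epsilon)$ and construct $P_j$ and $R_j$ for each sampler. Both (7) and (9) apply replication by replication, so the same argument compares $(P_j)_j$ with $(\bar P_j)_j$. ∎

When only the mean of $\tau$ is constrained, the exponent separates into an accuracy factor and a cost factor.

**Corollary 1** *Assume **A1**. Suppose that $\mathcal B$ is defined by requiring the law of $Y$ to lie in a set $\mathcal F$ and $E\tau\le m$, where $m>0$. Let $\rho$ be the supremum of $\int\sqrt{dQ\,d\bar Q}$ over the laws $Q$ of $X$ for which $EX=-\epsilon$ and the law of $|X+\epsilon|$ is in $\mathcal F$. Then*
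$$I^*(\epsilon)=(1-\rho)/m.$$
*If the constraint $E\tau\le m$ is replaced by $\tau=m$, then $I^*(\epsilon)=m^{-1}\log(1/\rho)$.*

**Proof.** Let $P\in\mathcal P$ have mean $-\epsilon$. Passing to the marginal of $X$ cannot decrease the Hellinger affinity, so $\nu$ has total mass at most $\rho$. For $\kappa>0$,
$$\int_0^\infty\kappa e^{-\kappa T}H_P(\kappa,T)\,dT=\int d\nu+\kappa E\tau\le\rho+\kappa m.$$
If $\kappa<(1-\rho)/m$, some $T$ therefore has $H_P(\kappa,T)<1$.

Conversely, let $X$ have an admissible law $Q$ with affinity $\rho'$, and let $\tau$ be independent and exponential with mean $m$. For $\kappa=(1-\rho')/m$ and every $T$,
$$H_P(\kappa,T)=\int_0^T\frac{\rho'}{m}e^{-\rho't/m}dt+e^{-\rho'T/m}=1.$$
This proves the first assertion. If $\tau=m$, then $H_P(\kappa,T)$ equals $e^{\kappa T}$ for $T<m$ and $\rho'e^{\kappa m}$ for $T\ge m$, which proves the second. ∎

## 3 The Exact Order under Two Moment Bounds

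We now take $\mathcal P$ to be the class $\mathcal P(\sigma,m)$ given by the following assumption.

**A2.** $\operatorname{Var}X\le\sigma^2$ and $0<E\tau\le m$, where $\sigma,m\in(0,\infty)$.

Put $\rho=\sigma/\sqrt{\sigma^2+\epsilon^2}$ and $I=I(\epsilon)=(1-\rho)/m$. The proof of Corollary 1 suggests restarting at the points of a Poisson process of rate $I$. It is convenient to fix the number of points instead.

Choose $K\ge1$ independent uniform points in $[0,c]$. They divide the budget into $K+1$ blocks. Within each block, run fresh replications one after another, and discard the one in progress when the block ends. We call this the *full schedule*. The *short schedule* uses only the first $K$ blocks. In either case, let $X^*=(X_1^*,\dots,X_N^*)$ list the retained outputs in order.

The retained outputs are biased toward fast replications. The next lemma controls this bias for every statistic at once.

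**Lemma 1** *Assume $0<E\tau\le m$ and put $\bar m=E(\tau\wedge c)$. Let $n\ge0$, let $F\subseteq\mathbb R^n$ be measurable, and let $P_n(F)$ be the probability that $n$ iid copies of $X$ lie in $F$. For the short schedule,*
$$P(N=n,\ X^*\in F)\le K!\Big(\frac{\bar m}c\Big)^K\binom{n+K-1}{K-1}P_n(F).\tag{10}$$
*For the full schedule,*
$$P(N=n,\ X^*\in F)\le\sqrt{\frac2{K+1}}\,K!\Big(\frac mc\Big)^K\binom{n+K}{K}P_n(F).\tag{11}$$

**Proof.** Set $S(u)=0$ for $u<0$. The first $K$ block lengths $b_1,\dots,b_K$ have density $K!/c^K$ on the simplex $\sum b_j\le c$. Fix the number of replications retained in each block. Given the lengths, the law of the retained pairs on this event has density
$$\prod_jS(b_j-t_j)$$
with respect to $P^{\otimes n}$, where $t_j$ is the total running time of the pairs retained in block $j$.

For the short schedule, integrate each $b_j$ over $[0,c]$. The result is at most $\bar m^K$. Summing over the $\binom{n+K-1}{K-1}$ possible vectors of counts gives (10).

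For the full schedule, the integral over the simplex is the convolution $S^{*(K+1)}(c-\sum_jt_j)$. We use an inequality that follows from theorems of Rogozin and Ball; see Bobkov and Chistyakov (2014). It states that a sum of $k$ independent random variables with densities bounded by $B$ has density at most $B\sqrt{2/k}$. Applied to the density $S/E\tau$, it bounds the convolution by $m^K\sqrt{2/(K+1)}$. There are $\binom{n+K}K$ vectors of counts, so (11) follows. ∎

**Theorem 2** *Under **A2**, there are constants $0<C_1<C_2<\infty$, depending only on $\epsilon/\sigma$, such that whenever $Ic\ge1$,*
$$C_1\frac{e^{-Ic}}{\sqrt{Ic}}\le r(c)\le C_2\frac{e^{-Ic}}{\sqrt{Ic}}.$$
*The upper bound is attained by running the full schedule with $K=\lfloor Ic\rfloor$ and returning the root $a$ of*
$$\sum_{i=1}^N\operatorname{arsinh}\Big(\frac{\epsilon\rho}{\sigma^2}(X_i^*-a)\Big)=0,$$
*or $0$ if $N=0$.*

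**Proof.** In this proof, $C$ denotes constants that depend only on $\rho$. Put $Z=\epsilon\rho\sigma^{-2}(X-\alpha-\epsilon)$ and $\xi=\operatorname{arsinh}Z$. Then $EZ=\rho-\rho^{-1}$ and $E(1+Z^2)\le\rho^{-2}$. Since $e^\xi=Z+\sqrt{1+Z^2}$,
$$w:=Ee^\xi\le\rho,\qquad Ee^{2|\xi|}\le4\rho^{-2}.$$
In particular, $Ee^{-\xi}\le2/\rho$ and $w\ge1/Ee^{-\xi}\ge\rho/2$.

Let $W_n$ be a sum of $n$ iid copies of $\xi$. We first show that
$$P(W_n\ge0)\le C\rho^n/\sqrt{n+1}.\tag{12}$$
Let $\tilde E$ denote expectation under the law tilted by $e^\xi/w$, so that $P(W_n\ge0)=w^n\tilde E[e^{-W_n};W_n\ge0]$. The preceding bounds give $\tilde Ee^{|\xi|}\le C$ and $\tilde Ee^{-2\xi}\le4\rho^{-2}$. Also,
$$\rho^{-1}-1\le\tilde E(e^{-\xi}-1)\le\tilde E\big(|\xi|e^{-\xi}\big)\le2\rho^{-1}(\tilde E\xi^2)^{1/2}.$$
Hence either the tilted variance or the square of the tilted mean is at least $\beta=(1-\rho)^2/8$.

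If the variance is at least $\beta$, the Berry–Esseen theorem bounds the tilted probability that $W_n$ lies in any given unit interval by $C/\sqrt n$. Otherwise Chebyshev's inequality gives $\tilde Ee^{-|W_n|}\le4/n+e^{-n\sqrt\beta/2}$. In both cases (12) follows.

The event $\alpha(c)\ge\alpha+\epsilon$ forces the sum of the retained values of $\xi$ to be nonnegative. We have
$$\sum_n\binom{n+K}K\rho^n=(1-\rho)^{-K-1},\qquad\sum_n\binom{n+K}K\frac{\rho^n}{n+1}\le\frac{(1-\rho)^{-K}}{K\rho}.$$
So (11), (12) and the Cauchy–Schwarz inequality give
$$P(\alpha(c)\ge\alpha+\epsilon)\le\frac{C}{\sqrt{K(K+1)}}\cdot\frac{K!}{(Ic)^K}.$$
For $K\le x\le K+1$, Stirling's inequality gives $K!\,x^{-K}\le e\sqrt{K+1}\,e^{-x}$. Taking $x=Ic$, and reflecting for the other tail, proves the upper bound.

For the lower bound, put $s=\sqrt{\sigma^2+\epsilon^2}$. Let $X=\pm s$ with probabilities $(1\mp\epsilon/s)/2$, and let $\tau$ be independent and exponential with mean $m$. This law is in $\mathcal P(\sigma,m)$ and has mean $-\epsilon$. Let $R$ have outputs $\pm s$ with equal probabilities and independent exponential running times of rate $\rho/m$. Then (7) holds with equality for $\kappa=I$, and (8) gives
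$$2r(c)\ge e^{-Ic}\inf_{\text{algorithms}}R(\Lambda=0).$$
We may restrict attention to algorithms that spend their whole budget, since extra observations can be ignored. By lack of memory, the numbers of positive and negative outputs under $R$ are then independent Poisson variables with mean $\rho c/(2m)$, whatever the schedule. When these numbers agree, $\Lambda=0$. By the inequalities of Chebyshev and Cauchy–Schwarz, they agree with probability at least a constant times $(1+c/m)^{-1/2}$. This proves the lower bound. ∎

Formula (2) follows by inversion. For (3), note that $1/I=m(\sigma^2+\epsilon^2+\sigma s)/\epsilon^2$ and $\sigma^2\le\sigma s\le\sigma^2+\epsilon^2/2$.

## 4 Unknown Variance and Unknown Mean Running Time

In Theorem 2, the number of restarts is approximately the logarithm of the reciprocal error probability. The schedule can therefore be chosen from $c$ and the desired confidence alone. We now remove the moments from the estimator as well.

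**Theorem 3** *Use the short schedule with $K$ restarts.*

*(a) Suppose that $Km<c$. There is an estimator, depending on $c$, $K$ and $m$ but not on $\sigma$, such that for every $\sigma>0$ and every law in $\mathcal P(\sigma,m)$,*
$$P\Big(|\alpha(c)-\alpha|>\sigma\sqrt{(1-Km/c)^{-2}-1}\Big)\le2e\sqrt K\,e^{-K}.$$

*(b) For each $\gamma>0$, there are $K_0$, $d_0>0$ and an estimator depending only on $c$, $K$ and $\gamma$ with the following property. Whenever $K\ge K_0$ and $Km/c\le d_0$, every law in $\mathcal P(\sigma,m)$ satisfies*
$$P\Big(|\alpha(c)-\alpha|>(1+\gamma)\sqrt{eKm\sigma^2/c}\Big)\le K^2e^{-K}.$$

The tolerance in (a) is exactly the $\epsilon$ for which $I(\epsilon)c=K$, so (a) has the optimal exponent. In (b), the optimal tolerance would have $2$ in place of $e$.

We need the following inequality, conjectured by Wang and Zhao and by Gaffke, and proved by Ming et al. (2026, Theorem 3.3). If $Z_1,\dots,Z_n$ are independent and nonnegative with means at most one, then
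$$P\Big(\sup_{0\le p\le1}\prod_{i=1}^n(1-p+pZ_i)\ge x\Big)\le\frac1x\qquad(x>0).\tag{13}$$

For completeness, we recall their argument. Let $A_k$ be the average of all products of $k$ distinct $Z_i$. The product in (13) is a binomial average of $A_0,\dots,A_n$. Let $\theta$ be the first $k$ with $A_k\ge x$, or $n$ if there is none. The difference $A_{k+1}-A_k$ is an average of terms $(Z_i-1)\prod_{j\in J}Z_j$ with $i\notin J$, and $1\{\theta>k\}$ is nonincreasing in $Z_i$. Chebyshev's association inequality gives $E[A_{k+1}-A_k;\theta>k]\le0$. Hence $EA_\theta\le1$, and (13) follows.

Our estimators collect the parameter values that survive a test, and then choose a point common to the corresponding intervals. Related constructions for a fixed sample size appear in Devroye et al. (2016) and Degenne and Mathieu (2024).

**Proof of Theorem 3.** For $\phi\in(0,\pi/2)$, $p\in[0,1]$, $\mu\in\mathbb R$ and $s>0$, put
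$$V_p(\mu,s)=\max_\pm\prod_{i=1}^N\Big(1-p+p\Big(\cos\phi\pm\sin\phi\,\frac{X_i^*-\mu}s\Big)^2\Big).$$
When $(\mu,s)=(\alpha,\sigma)$ and the outputs are iid, the squares have mean at most one. So (13) applies to each sign.

Take two pairs with $\mu_1\le\mu_2$, and let $p_j=s_j/(s_1+s_2)$. For any $x$, set
$$a_1=\cos\phi+\sin\phi\,\frac{x-\mu_1}{s_1},\qquad a_2=\cos\phi-\sin\phi\,\frac{x-\mu_2}{s_2}.$$
The Cauchy–Schwarz inequality gives $(p_2+p_1a_1^2)(p_2a_2^2+p_1)\ge(p_1a_1+p_2a_2)^2$. The right side does not depend on $x$, and therefore
$$V_{p_1}(\mu_1,s_1)\,V_{p_2}(\mu_2,s_2)\ge\Big(\cos\phi+\sin\phi\,\frac{|\mu_1-\mu_2|}{s_1+s_2}\Big)^{2N}.\tag{14}$$

For (a), take $\cos\phi=1-Km/c$. Accept $(\mu,s)$ if $N\ge1$ and $V_p(\mu,s)\le(\cos\phi)^{-N}$ for all $p$. By (14), any two accepted pairs satisfy
$$|\mu_1-\mu_2|\le(s_1+s_2)\tan\phi.$$
The intervals $[\mu-s\tan\phi,\mu+s\tan\phi]$ thus intersect pairwise, and the supremum of their left endpoints lies in all of them. Let $\alpha(c)$ be this supremum, or $0$ if it is not finite. It is measurable because acceptance is a closed condition on a $\sigma$-compact parameter set.

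If $(\alpha,\sigma)$ is accepted, the error is at most $\sigma\tan\phi$, which is the stated tolerance. By (10) and (13), the probability that it is not accepted is at most
$$K!\Big(\frac mc\Big)^K\sum_{n\ge0}\binom{n+K-1}{K-1}2\cos^n\phi=\frac{2K!}{K^K}\le2e\sqrt K\,e^{-K}.$$

For (b), let $M=N+K$ be the number of replications started. Define a grid by $n_0=K$ and $n_{j+1}=n_j+\lfloor n_j/K\rfloor$. Let $\hat n$ be the least grid point that is at least $M$, so that $\hat n-M\le\hat n/K$. Take $\cos\phi=e^{-K/(2\hat n)}$. Accept a triple $(\mu,s,t)$, with $s,t>0$, if
$$V_p(\mu,s)\le\Big(e\min\Big\{\frac{Mt}c,\frac1{1-p}\Big\}\Big)^K\quad\text{for all }p\in[0,1].\tag{15}$$
Attach to it the interval with center $\mu$ and radius $(1+\gamma)s\sqrt{eKt/c}$. As before, let $\alpha(c)$ be the supremum of the left endpoints. We show that $(\alpha,\sigma,m)$ is accepted with high probability, and then that the intervals intersect pairwise.

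We first confine $M$ to a range. Put $M_-=c/(e\bar m)$ and $M_+=6Kc/\bar m$. Summing (10) gives
$$P(M\le M_-)\le(M_-\bar m/c)^K=e^{-K}.$$
If $M\ge j$, then $\sum_{i\le j}(\tau_i\wedge c)\le(K+1)c$, since at most $K$ replications are discarded. Using $e^{-u}\le1-u/2$ on $[0,1]$, Chernoff's bound gives
$$P(M\ge M_+)\le e^{K+1}\big(1-\bar m/(2c)\big)^{M_+}\le e^{-K}.$$
From now on we work on the event $M_-<M<M_+$, noting that $M_+/M_-=6eK$.

On $\{M=j\}$ the angle $\phi$ is fixed. By (10) and (13), the probability that $M=j$ and $(\alpha,\sigma,m)$ violates the first bound in (15) is at most
$$Kj^{K-1}(m/c)^K\cdot2(ejm/c)^{-K}=2Ke^{-K}/j.$$
The sum over the allowed values of $j$ is $O(K\log K)e^{-K}$.

For the second bound in (15), fix a grid point $n$ with its angle $\phi$, and fix a sign. Index the replications in the order started, including the discarded ones, and continue the iid sequence beyond $M$. Put
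$$Y_i=\cos\phi\pm\sin\phi\,(X_i-\alpha)/\sigma.$$
Let $F$ be the event that $\hat n=n$ and that the second bound fails, for this sign and some $p<1$. Each of the $K$ discarded factors is at least $1-p$. Hence, on $F$, some $p$ satisfies
$$\prod_{i\le M}(1-p+pY_i^2)>e^K.$$

Given the restart times, $M$ is a stopping time, and $F$ is determined by the first $M$ replications. Conditionally on these, on $F$, the product $\Pi=\prod_{M<i\le n}Y_i$ has mean $\cos^{n-M}\phi\ge e^{-1/2}$ and second moment at most one. By the Paley–Zygmund inequality, $\Pi^2\ge1/(4e)$ with conditional probability at least $1/(4e)$. Since $1-p+pY^2\ge(Y^2)^p$, we get from (13) that
$$\frac{P(F)}{4e}\le P\Big(\sup_p\prod_{i\le n}(1-p+pY_i^2)\ge\frac{e^K}{4e}\Big)\le4e\cdot e^{-K}.$$
Consecutive grid points have ratio at least $1+1/(2K)$, so only $O(K\log K)$ of them are relevant. For large $K$, it follows that with probability at least $1-K^2e^{-K}$ we have $M>M_-$ and $(\alpha,\sigma,m)$ is accepted.

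It remains to prove pairwise intersection when $M>M_-$. In that case $K/M<ed_0$. Thus, for small $d_0$, we have $N\ge1$ and $k:=K/N\le1/2$. Take two accepted triples, labeled so that $p_1\ge p_2$, where again $p_j=s_j/(s_1+s_2)$. Put
$$g_j=\sqrt{Mt_j/c},\qquad h_j=\min\{g_j,(1-p_j)^{-1/2}\},$$
$$y=p_1g_1+p_2g_2,\qquad L=1+\log(h_1h_2).$$
Taking $p=0$ in (15) gives $g_j^2\ge1/e$, so $L\ge0$. Since $h_1\le2y$ and $h_2\le\sqrt2$, we also have $e^L\le8y$. We claim that
$$L+\tfrac12\le\sqrt e\,y.\tag{16}$$

The inequality $\log x\le x-1$ gives
$$\log h_j-\sqrt e\,p_jh_j\le-\tfrac32-\log p_j.\tag{17}$$
In view of (17) for $j=1$, it suffices to prove that $\log h_2-\sqrt e\,p_2h_2\le\log p_1$. If $p_2\ge0.4$, this follows from (17) for $j=2$, because $p_1p_2\ge0.24>e^{-3/2}$. If $p_2<0.4$, then $ep_2^2<p_1$, so $h\mapsto\log h-\sqrt e\,p_2h$ is increasing on $(0,p_1^{-1/2}]$. Its value at the endpoint is
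$$-\tfrac12\log p_1-\sqrt e\,\frac{1-p_1}{\sqrt{p_1}}\le\big(\sqrt e-\tfrac12\big)\log p_1\le\log p_1,$$
where we used $(1-p_1)/\sqrt{p_1}\ge\log(1/p_1)$. This proves (16).

Now (14), (15) and Taylor's theorem give
$$\cos\phi+\sin\phi\,\frac{|\mu_1-\mu_2|}{s_1+s_2}\le e^{kL}\le1+kL+\tfrac12k^2L^2e^{L/2}\le1+kL+32k^2y.$$
Since $1-\cos\phi\le k/2$, (16) yields
$$|\mu_1-\mu_2|\le(\sqrt e+32k)\,\frac{k\sqrt{M/c}}{\sin\phi}\,\big(s_1\sqrt{t_1}+s_2\sqrt{t_2}\big).$$
Here $\sin^2\phi=1-e^{-K/\hat n}$. As $K\to\infty$ and $d_0\to0$, we have $k\to0$, $N/M\to1$ and $\hat n/M\to1$, uniformly on $\{M>M_-\}$. The coefficient on the right is therefore $(1+o(1))\sqrt{eK/c}$. For suitable $K_0$ and $d_0$ it is at most $(1+\gamma)\sqrt{eK/c}$, so the intervals intersect pairwise. ∎

## 5 Concluding Remarks and Discussion

We have found the best worst-case error exponent that a simulation with iid replications can achieve under a hard time budget. We close with its implications and its limits.

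1. **Interruption is necessary.** Let $c\ge m$. Let $X$ be one of the constants $\pm\epsilon$, and let $\tau$ equal $2c$ with probability $m/(2c)$ and zero otherwise. An algorithm that never interrupts a replication sees no output with probability at least $m/(2c)$. Its worst-case error probability under **A2** is thus at least $m/(4c)$. This applies to every estimator computed from an uninterrupted run, however robust. About $\log(1/\delta)$ restarts are enough to reach the optimal exponential decay.

2. **The minimax figure of merit is tractable.** By Theorem 1(b), competing samplers described by variance and mean time bounds should be ranked by $I(\epsilon)$ in (1). This involves no exponential moments. Among samplers with the same $m$, the smallest variance bound is best at every tolerance. In particular, the usual control variate coefficient is optimal under this criterion, whereas Glynn and Juneja (2013) showed that it need not maximize the rate of the sample mean for a specific law. When the values of $m$ differ, the ranking can still depend on $\epsilon$, but (3) confines the discrepancy from the classical criterion to a term between $m$ and $3m/2$.

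3. **Random running times have an exact price.** By Corollary 1, they replace $\log(1/\rho)$ by $1-\rho$, and exponential running times independent of the output are already least favorable. Under a variance bound, the ratio of the two exponents tends to one as $\epsilon/\sigma\to0$ and is unbounded as $\epsilon/\sigma\to\infty$.

4. **One constant remains open.** When both moments are unknown, Theorem 3(b) needs a budget of $(e+o(1))\,m\sigma^2\epsilon^{-2}\log(1/\delta)$ as $\delta$ and $\epsilon/\sigma$ tend to zero. With known moments the optimal constant is $2$. We have not determined whether any loss is unavoidable. Also, the tolerances in Theorem 3 involve the unknown moments, so they are accuracy guarantees rather than computable confidence intervals.

Our model treats a replication as a black box and does not charge for restarting or for computing the final estimate. It does not cover dependent output from a single steady-state run, or the adaptive selection of the best among several systems with different means. Finding the optimal exponents in those settings is a natural next problem.
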